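# Cross-Validation and the One-Step Jackknife Estimator for Fixed-Width Neural Networks with Many Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Three theorems are proved about leave-one-out cross-validation for a non-convex neural network. The network is smooth and bounded, of any fixed width and depth, and is fitted by global least squares with weight decay toward a random initialization. The inputs are Gaussian, their dimension is proportional to the sample size, and the noisy response depends on a fixed number of them. Cross-validation is called consistent if it recovers the test error for every bounded Lipschitz distance measure. Theorem 1 shows that cross-validation is consistent if and only if one slightly damped Newton step reproduces the leave-one-out fits. Theorem 2 gives a trace identity, computable from a single fit, which is necessary for consistency and is sufficient when only the first layer is trained. Theorem 3 shows that with Gaussian response noise, cross-validation is inconsistent for every nondegenerate tanh network of this kind, whatever the positive weight decay and the ratio of sample size to dimension.

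## 1 INTRODUCTION

To choose a network, one needs an estimate of its test error. Cross-validation (Stone, 1974) supplies one at the price of a new fit for each data point. Liu (1993) replaced each new fit by one Newton step, and used this to connect cross-validation with the criterion of Moody (1992). His argument takes for granted that deleting a point moves the optimum only slightly. For a network this is in doubt, since the optimum can pass to another local minimum. Two questions follow. When the Newton step fails, does exact retraining still estimate the test error? And does this failure occur for ordinary networks?

Later guarantees for the Newton step assume convexity or a well-conditioned Hessian (Giordano et al., 2019; Wilson et al., 2020). With dimension proportional to sample size, it has been justified for convex criteria (Rad and Maleki, 2020; Bellec, 2026). Stability of the fit is known to suffice for exact cross-validation (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002). Partial converses exist (Kearns and Ron, 1999; Amann et al., 2023), but stability is not necessary for arbitrary algorithms (Nachum et al., 2025). For non-convex models with one unit, Vilucchio et al. (2025) and Montanari and Saeed (2026) describe the optimum under sufficient conditions for a benign landscape.

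We answer both questions for globally optimized networks of fixed width, with Gaussian inputs of proportional dimension and weight decay toward a random initialization. Consistency will refer to all bounded Lipschitz distance measures. Section 2 shows that exact retraining is consistent only when the Newton step already reproduces it (theorem 1). Section 3 gives a diagnostic that needs one fit (theorem 2). It then shows that for nondegenerate tanh networks with Gaussian noise, cross-validation is never consistent (theorem 3). Outlines accompany the statements, and section 4 contains the full proofs.

## 2 ONE-STEP JACKKNIFE ESTIMATOR

We make three assumptions throughout.

**(A1)** The data set $\omega=\{(x_i,y_i),\ i=1,\dots,n\}$ is i.i.d., with $x\sim\mathcal N(0,I_d)$ and $Ey^4<\infty$. Given $x$, the response has a density that depends only on the vector $s$ of the first $k_0$ coordinates of $x$. Uniformly in $s$, this density is bounded above, and is bounded away from zero on $[-2,2]$.

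**(A2)** The network is $\eta_\theta(x)=\Psi(W^tx,\beta)$, with $\theta=(W,\beta)$. The first-layer weights $W$ form a $d\times k$ matrix, and the other weights $\beta$ range over a compact subset $\mathcal B$ of a Euclidean space. We have $|\Psi|\le1$. The function $\Psi(u,\beta)$ and its first two derivatives in $u$ are bounded and Lipschitz in $(u,\beta)$.

**(A3)** With $\ell(u,y,\beta)=\frac12(y-\Psi(u,\beta))^2$, the estimator $\hat\theta$ is a global minimizer of

$$C_\omega(\theta)=\sum_i\ell(W^tx_i,y_i,\beta)+\frac{\lambda d}{2}\|W-W_0\|^2+d\rho(\beta),\tag{1}$$

selected measurably and symmetrically in the data. Here $\lambda>0$ and $\rho\ge0$ is continuous. The initialization $W_0$ is independent of the data and has i.i.d. $\mathcal N(0,\tau^2/d)$ entries, with $\tau>0$ arbitrarily small. Weight decay toward the initialization is used, for example, by Hu et al. (2020).

Only $n$ and $d$ grow, with $n/d\to\alpha\in(0,\infty)$. Unless a sequence is specified, a limit is required along every such sequence.

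Let $\hat\theta_{-i}$ be the fit to the data set $\omega_{-i}$ without point $i$, with the same $W_0$. For a distance measure $\varphi$, the cross-validation criterion and the risk are

$$\mathcal T_\varphi(\omega)=\frac1n\sum_i\varphi\big(y_i-\eta_{\hat\theta_{-i}}(x_i)\big),\qquad r_\varphi(\theta)=E_{x,y}\,\varphi\big(y-\eta_\theta(x)\big).$$

We compare networks by $\operatorname{dist}(\theta,\theta')=E_x|\eta_\theta(x)-\eta_{\theta'}(x)|$.

Put $u_i=\hat W^tx_i$, and let $g_i$ and $D_i$ be the gradient and Hessian of $\ell(\cdot,y_i,\hat\beta)$ at $u_i$. Identify the matrix $xg^t$ with $g\otimes x$. The Hessian of equation 1 in $W$ is

$$H=\sum_iD_i\otimes x_ix_i^t+\lambda dI\succeq0.$$

Liu's approximation, applied to $W$ and damped as in Koh and Liang (2017), is $\tilde\theta_{-i}=(\tilde W_{-i},\hat\beta)$, where

$$\tilde W_{-i}=\hat W+(H-D_i\otimes x_ix_i^t+\varepsilon dI)^{-1}(g_i\otimes x_i).\tag{2}$$

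If the matrix is singular, take $\tilde W_{-i}=\hat W$. A quantity $Y$ depending on $\varepsilon$ *vanishes* if $\lim_{\varepsilon\downarrow0}\limsup_nP(|Y|>\delta)=0$ for all $\delta>0$.

**Theorem 1** *Under (A1)–(A3), the following are equivalent.*

*(a) Cross-validation is consistent: $\mathcal T_\varphi(\omega)-r_\varphi(\hat\theta)\to0$ in probability for every bounded Lipschitz $\varphi$.*

*(b) The fit is stable: $\operatorname{dist}(\hat\theta_{-1},\hat\theta)\to0$ in probability.*

*(c) One step reproduces retraining: $|\eta_{\tilde\theta_{-1}}(x_1)-\eta_{\hat\theta_{-1}}(x_1)|+\operatorname{dist}(\tilde\theta_{-1},\hat\theta_{-1})$ vanishes.*

Outline of proof. Under (a), adding points that the current network fits almost perfectly barely changes a suitably weighted law of the data. Such points eliminate competing minima, so there can be none. A volume estimate then shows that the Hessian accounts for the whole effect of a deletion.

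*Remark*: Even (b) does not give (c) by a Taylor expansion. Since $|x_1|\approx\sqrt d$, a weight change of size $d^{-1/2}$ can alter the held-out prediction by a constant. Moreover, $H$ may be nearly singular.

*Example 1*: If $y$ is bounded, $\mathcal B$ is one point and $\lambda$ is large, then $C_\omega/d$ is strongly convex with probability tending to one. All three statements then hold.

## 3 VALIDITY OF THE CROSS-VALIDATION METHOD

The conditions of theorem 1 all involve retraining. The following statistic does not:

$$\mathcal D_\varepsilon=\frac{\operatorname{tr}(\hat W^tW_0)}{\lambda\tau^2}-\operatorname{tr}(H+\varepsilon dI)^{-1}.\tag{3}$$

**Theorem 2** *Assume (A1)–(A3). If cross-validation is consistent, then $\mathcal D_\varepsilon$ vanishes. The converse holds if $\mathcal B$ is one point.*

Outline of proof. The first term of equation 3 measures the total response of the optimum to a random force, including jumps between minima. The second measures the response within one minimum.

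*Remark*: These terms are analogous to the two susceptibilities of a spin glass (Mézard et al., 1987).

Write $e_n(\varphi)=E|\mathcal T_\varphi(\omega)-r_\varphi(\hat\theta)|$ for sample size $n$, with $d$ suppressed, and put $\varphi_q(t)=(1-\sqrt q\,|t|)_+$.

**Theorem 3** *Assume (A1)–(A3), and let $y$ be unbounded above. Suppose that*

$$\Psi(u,\beta)=f_\beta\big(\tanh(u_1+\beta_1),\dots,\tanh(u_k+\beta_k)\big),$$

*where every $f_\beta$, $\beta\in\mathcal B$, is $C^2$ on $[-1,1]^k$ and is nonconstant on some edge of this cube. Then for all $\alpha,\lambda,\tau>0$, and along any sequence with $n/d\to\alpha$, there is an integer $q$ such that*

$$\liminf\ \max_{0\le j<q}e_{n-j}(\varphi_q)>0.\tag{4}$$

*In particular, (a), (b) and (c) of theorem 1 all fail.*

Outline of proof. Consistency forces the fitted input to a hidden unit to depend without jumps on its leave-one-out value. A sufficiently large response forces a jump. That such jumps destroy replica symmetry is a known heuristic for perceptrons (Bouten, 1994).

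*Example 2*: Let $y$ be a bounded function of $s$ plus Gaussian noise. Theorem 3 covers the networks $\sum_ja_j\tanh(w_j^tx+\beta_j)$ with bounded biases and $0<a_{\min}\le\sum_j|a_j|\le1$, even when the model is true. It also covers deep networks whose outputs on the $2^k$ saturated first-layer patterns are not all equal.

## 4 DETAILED PROOFS

We first prove nine lemmas. Constants $c,C>0$ do not depend on $n$ or $d$. Matrix norms are Frobenius norms, except that $\|X\|$ is the operator norm of the input matrix.

Put $b_i=1+|y_i|$. The $i$th loss lies in $[0,b_i^2]$, and its first two derivatives in $u$ are bounded and Lipschitz with constant $Cb_i$. The event

$$\mathcal E=\Big\{\|X\|\le C\sqrt d,\quad \sum_i b_i^4\le Cn,\quad \|W_0\|\le C\Big\}$$

has probability tending to one, and $W_0^tW_0\to\tau^2I$ in probability.

Let $\gamma(\theta)=C_\omega(\theta)-C_\omega(\hat\theta)$ and $N_B=N_B(\omega)=\{\theta:\gamma(\theta)\le B\}$. Then

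$$N_B(\omega_{-i})\subset N_{B+b_i^2}(\omega),\qquad\hat\theta\in N_{b_i^2}(\omega_{-i}).\tag{5}$$

Comparison with $W=W_0$ shows that, for large $d$, $\sup_{N_B}\|W\|$ has a bounded fourth moment and is at most $C$ on $\mathcal E$. On $\mathcal E$ the Hessian in $W$ has operator norm $O(d^{5/4})$ everywhere. Hence, uniformly on $N_B$,

$$\Big\|\lambda d(W-W_0)+\sum_ix_i\nabla\ell(W^tx_i,y_i,\beta)^t\Big\|=o(d).\tag{6}$$

Let $G=(H+\varepsilon dI)^{-1}$, and let $S_\varepsilon$ be the $k\times k$ matrix of traces of its $d\times d$ blocks. Put $K_i=(I\otimes x_i)^tG(I\otimes x_i)$.

**Lemma 1** *On $\mathcal E$, $(C+\varepsilon)^{-1}I\preceq S_\varepsilon\preceq\varepsilon^{-1}I$ and $0\prec K_i\preceq C\varepsilon^{-1}I$. For fixed $\varepsilon>0$,*

$$K_1^{-1}=S_\varepsilon^{-1}+D_1+o_P(1),\qquad\|\tilde W_{-1}-\hat W\|=o_P(1),\qquad\tilde W_{-1}^tx_1=u_1+S_\varepsilon g_1+o_P(1).$$

Proof. The bounds follow from $H\succeq0$, $\operatorname{tr}H\le Cd^2$ and Jensen's inequality.

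Now take $\varepsilon$ non-real, and put $Y_i=K_i+S_\varepsilon D_iK_i-S_\varepsilon$. Suppose first that the $D_i$ are deterministic symmetric matrices of norm at most $M$. Form $K_i^-$ from the resolvent without the $i$th term. The resolvent identity gives $K_i=K_i^--K_i^-D_iK_i$. That resolvent is independent of $x_i$, has operator norm $O(1/d)$, and differs from $G$ by rank at most $k$. Thus $K_i^--S_\varepsilon\to0$, and $Y=n^{-1}\sum\|Y_i\|\to0$ in probability, uniformly in the $D_i$.

On the convex set $\|X\|\le C\sqrt d$, changing $X$ by Frobenius norm $t$ changes $G$ by $O(td^{-3/2})$ and $(I\otimes X)G(I\otimes X)^t$ by $O(td^{-1/2})$. So $Y$ is $O(1/d)$-Lipschitz there. Gaussian concentration, applied to a Lipschitz extension, gives

$$P(Y>\delta,\ \|X\|\le C\sqrt d)\le e^{-cd^2}.$$

This bound survives a union over all choices of $D_1,\dots,D_n$ from a finite net.

For the actual $D_i$, set to zero the at most $Cn/M^2$ of norm above $M$, and round the rest to the net. The first operation changes $G$ by $O(M^{-2})$ in trace norm. It therefore changes the remaining $Y_i$ by $O(1/M)$ on average. Rounding has an arbitrarily small effect. By exchangeability, $Y_1\to0$ in probability.

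Since $H\succeq0$, the function $Y_1/b_1$ is analytic in $\varepsilon\notin(-\infty,0]$ and locally bounded on $\mathcal E$. Vitali's theorem extends the convergence to $\varepsilon>0$. Thus $(S_\varepsilon^{-1}+D_1)K_1=I+o_P(1)$, which gives the first claim. The others follow because the step in equation 2 equals $G(I\otimes x_1)(I-D_1K_1)^{-1}g_1$. ∎

Define $\chi(W)=W^tW_0/(\lambda\tau^2)$ and $\chi=\chi(\hat W)$, so that $\mathcal D_\varepsilon=\operatorname{tr}(\chi-S_\varepsilon)$. For an independent $\xi\sim\mathcal N(0,I_d)$ and $p\in\mathbb R^k$, let

$$\Phi(p)=\max_\theta\{p^t(W-\hat W)^t\xi-\gamma(\theta)\}.$$

This function is convex and nonnegative, with $\Phi(0)=0$. A maximizer $\theta_p$ satisfies $\gamma(\theta_p)\le\Phi(2p)$, and $\|W_p\|$ has a bounded fourth moment.

We will use the following rotation. For $p\ne0$, put $e=p/|p|$, $\xi_0=\sqrt d\,W_0e/\tau$ and $a=\arcsin(|p|/(\lambda\tau\sqrt d))$. Define

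$$\xi_0'=\xi_0\cos a+\xi\sin a,\qquad\xi'=\xi\cos a-\xi_0\sin a,\qquad W_0'=W_0+\tau(\xi_0'-\xi_0)e^t/\sqrt d.$$

Then $(W_0',\xi')$ has the law of $(W_0,\xi)$, and the same rotation sends $(W_0',-\xi')$ to $(W_0,-\xi)$. Replacing $W_0$ by $W_0'$ changes $C_\omega(\theta)-\frac{\lambda d}2\|W_0\|^2$ by

$$-p^tW^t\xi+\frac{p^t\chi(W)p}{1+\cos a},\tag{7}$$

and

$$W^t\xi'=W^t\xi\cos a-\chi(W)p.\tag{8}$$

**Lemma 2** *For fixed $B$, $p$ and $\varepsilon$:*

*(i) $\sup_{N_B}\|\chi(W)-\chi\|\to0$ in probability;*

*(ii) $E\Phi(p)\le\frac12E\,p^t\chi p+o(1)$, and $E\sup_{N_B}|W^t\xi|\le C(1+B)$;*

*(iii) $\Phi(p)\ge\frac12p^tS_\varepsilon p-o_P(1)$.*

Proof. (i) Fix a $k\times k$ matrix $M$. Let $\hat W(t)$ be the fit with initialization $W_0(I+tM/\sqrt d)$, and put $j(t)=\langle\hat W(t),W_0M\rangle$. Adding the two optimality inequalities gives, for $\theta\in N_B$ and $t>0$,

$$j(-t)-\frac B{\lambda t\sqrt d}\le\langle W,W_0M\rangle\le j(t)+\frac B{\lambda t\sqrt d}.$$

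The perturbed initialization has Kullback–Leibler divergence $O(t^2)$ from $W_0$, hence total variation distance $O(t)$. Replacing $W_0$ by the perturbed initialization in the inner product defining $j(t)$ changes its mean by $o(1)$. Second moments are bounded, so $Ej(t)-Ej(-t)\le C\sqrt t+o(1)$. Let $t\downarrow0$.

(ii) The minimum of $C_\omega-\frac{\lambda d}2\|W_0\|^2$ has the same expectation before and after the rotation. Evaluating the rotated criterion at $\theta_p$ and using equation 7 gives

$$E\Phi(p)\le E\,p^t\chi(W_p)p/(1+\cos a).$$

Thus $\Phi$ and $\gamma(\theta_p)$ are bounded in probability. Part (i) and uniform integrability allow $\chi(W_p)$ to be replaced by $\chi$. The second claim follows from $p^t(W-\hat W)^t\xi\le B+\Phi(p)$, with $p$ running over the signed coordinate vectors.

(iii) Try $\theta=(\hat W+\Delta,\hat\beta)$, with $\Delta=G(p\otimes\xi)$. Since $\|G\|=O(d^{-1/2})$, we have $p^t\Delta^t\xi=p^tS_\varepsilon p+o_P(1)$. Each $\Delta^tx_i$ is conditionally Gaussian with variance $O(1/d)$ on $\mathcal E$. Therefore

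$$\gamma(\theta)\le\tfrac12\langle\Delta,H\Delta\rangle+C\sum_ib_i|\Delta^tx_i|^3\le\tfrac12p^t\Delta^t\xi+o_P(1).\qquad∎$$

Say that a sequence has *property (U)* if, for every $B$, the diameter of $N_B$ in $\operatorname{dist}$ tends to zero in probability. By equation 5, the property persists when a fixed number of points is deleted.

**Lemma 3** *Under (U), $\sup_{N_B}\|W-\hat W\|\to0$ in probability for every $B$.*

Proof. All estimates are on $\mathcal E$ and uniform over $N_B$. The function $\eta_\theta-\eta_{\hat\theta}$ depends on a projection of $x$ of dimension at most $2k$, and has bounded $C^2$ norm. By (U) and compactness, it and its gradient tend to zero uniformly on the ball of any fixed radius $R$ in that subspace. At most $Cn/R^2$ inputs project outside the ball.

It follows that the vectors

$$W\nabla\ell(W^tx_i,y_i,\beta)=-(y_i-\eta_\theta(x_i))\nabla_x\eta_\theta(x_i)$$

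approach their values at $\hat\theta$ in mean square over $i$. Multiplying the matrix in equation 6 on the right by $W^t$ now gives

$$(W-W_0)W^t-(\hat W-W_0)\hat W^t\to0.$$

With $\Delta=W-\hat W$, the antisymmetric part yields $\Delta W_0^t-W_0\Delta^t\to0$. Multiply on the right by $W_0$ and use lemma 2(i) to obtain $\tau^2\Delta\to0$. ∎

**Lemma 4** *For every $B$ and $\delta>0$ there is an integer $q$ such that, for all large $d$,*

$$P(\operatorname{diam}N_B>\delta)\le\delta+C\sqrt q\sum_{j=0}^{q-1}e_{n-j}(\varphi_q).$$

Proof. Write $\varphi=\varphi_q$. By (A1), for every $\theta$ and $x$,

$$c\le\sqrt q\,E[\varphi(y-\eta_\theta(x))\mid x]\le C.\tag{9}$$

Let $F(\omega,W_0)\in[0,1]$ be symmetric in the data. For sample size $m$, define $\nu_m(F)=\sqrt q\,E[r_\varphi(\hat\theta)F]$. By equation 9, this lies between $cEF$ and $CEF$.

To *plant* a point is to add one drawn with density $\varphi(y-\eta_{\hat\theta}(x))/r_\varphi(\hat\theta)$ relative to the data distribution, where $\hat\theta$ is the current fit. Let $\Pi F$ be the conditional mean of $F$ after planting. Exchangeability of $m+1$ points gives

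$$\nu_m(\Pi F)=\sqrt q\,E[\mathcal T_\varphi F]\ge\nu_{m+1}(F)-\sqrt q\,e_{m+1}(\varphi).$$

Iterate this inequality, with $F$ the indicator of $\operatorname{diam}N_B>\delta$. It remains to show that this event is unlikely when $q$ points are planted in an i.i.d. sample $\omega^0$ of size $n-q$.

Each planted point raises the minimum by at most $1/(2q)$. So every $\theta$ in the final $N_B$ belongs to $N_{B+1}(\omega^0)$ and has total loss at most $B+1$ on the planted points. Any two such parameters satisfy

$$\sum_{\text{planted}}(\eta_\theta(x_j)-\eta_{\theta'}(x_j))^2\le8(B+1).\tag{10}$$

By equation 9, the conditional law of each planted input dominates $c\,\mathcal N(0,I_d)$. We may therefore generate the inputs with independent coins, so that a binomial$(q,c)$ number $q'$ of them are i.i.d. Gaussian and independent of $(\omega^0,W_0)$.

Compare the average of $|\eta_\theta-\eta_{\theta'}|$ over these inputs with $\operatorname{dist}(\theta,\theta')$, uniformly on $N_{B+1}(\omega^0)$. Replacing $\beta,\beta'$ by points of a fixed finite net costs at most $\delta/2$. For fixed $\beta,\beta'$, the summand is Lipschitz in $(W^tx,W'^tx)$. Symmetrization and the vector contraction inequality (Maurer, 2016) bound the expected uniform deviation by

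$$Cq'^{-1/2}E\sup_{N_{B+1}(\omega^0)}|W^t\xi|\le C(2+B)q'^{-1/2},$$

where lemma 2(ii) was used. Together with equation 10, this makes the probability of $\operatorname{diam}N_B>\delta$ arbitrarily small for large $q$. ∎

The next lemma is the classical argument of Rogers and Wagner (1978).

**Lemma 5** *Let $f(\theta,x,y)$ be uniformly bounded; it may depend on $W_0$. Suppose that $E|f(\hat\theta,x,y)-f(\hat\theta_{-1},x,y)|\to0$ for a fresh point, at sample sizes $n$ and $n-1$. Then*

$$\frac1n\sum_if(\hat\theta_{-i},x_i,y_i)-E_{x,y}f(\hat\theta,x,y)\to0\quad\text{in }L^2.$$

Proof. Expand the square. The diagonal contributes $O(1/n)$. In the cross term for points 1 and 2, replace every fit by the fit without both points, at cost $o(1)$. The two factors are then conditionally independent and centered. ∎

**Lemma 6** *Under (U), $\chi-\chi^t\to0$ and $\Phi(p)-\frac12p^t\chi p\to0$ in probability, locally uniformly in $p$. Consequently $\chi\succeq S_\varepsilon-o_P(1)$ as quadratic forms, and $\chi\succeq cI$ with probability tending to one.*

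Proof. By lemma 3, choose $B_n\to\infty$ so slowly that $\sup_{N_{B_n}}\|W-\hat W\|=o_P(1)$. Restrict the maximum defining $\Phi$ to $N_{B_n}$. With probability tending to one, this changes nothing on a fixed cube of values of $p$. The restricted maximum is $o_P(1)$-Lipschitz in $\xi$. By Gaussian concentration, $\Phi(p)=\bar\Phi(p)+o_P(1)$, where $\bar\Phi$ is the mean of the restricted maximum over $\xi$. The function $\bar\Phi$ is convex, locally bounded in probability, and determined by $(\omega,W_0)$.

Draw $p$ independently and uniformly from a cube, and perform the rotation. Let $\hat\theta'$ be the fit with $W_0'$, and put $t'=(\hat W'-\hat W)^t\xi$. Equation 7 gives $\gamma(\hat\theta')\le p^tt'+O_P(1)$, so $\gamma(\hat\theta')\le\Phi(2p)+O_P(1)$. By lemma 2(i), both $\chi(\hat W')$ and $\chi(W_p)$ equal $\chi+o_P(1)$. Thus $\hat\theta'$ attains $\Phi(p)$ up to $o_P(1)$.

Each coordinate of $t'$ therefore lies, up to $o_P(1)$, between the backward and forward difference quotients of $\bar\Phi$ with any fixed step. The average over $p$ of the difference between these quotients is at most the step times $O_P(1)$. Hence $t'=\nabla\bar\Phi(p)+o_P(1)$.

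Put $h=\hat W^t\xi$, $h'=\hat W'^t\xi'$ and $Z(\omega,W_0,p)=\nabla\bar\Phi(p)-\chi p$. Equation 8 gives

$$h'-h=Z(\omega,W_0,p)+o_P(1).$$

The same statement for $(W_0',-\xi')$ reads

$$h'-h=Z(\omega,W_0',p)+o_P(1).$$

Now $h$ is centered given $(\omega,W_0,p)$, and $h'$ is centered given $(\omega,W_0',p)$. Both are bounded in $L^2$. With $\psi(z)=z/(1+|z|)$, it follows that $E\,\psi(h'-h)^th$ and $E\,\psi(h'-h)^th'$ tend to zero. Subtracting gives $h'-h\to0$, so $Z\to0$ in probability.

Every limit in law of $(\bar\Phi,\chi)$ thus satisfies $\nabla\bar\Phi(p)=\chi p$ almost everywhere and $\bar\Phi(0)=0$. This forces $\chi$ to be symmetric and $\bar\Phi(p)=\frac12p^t\chi p$. Convexity gives local uniformity. The last claims follow from lemmas 2(iii) and 1. ∎

Put $h_i=\hat W_{-i}^tx_i$. For convex regression, the following representation goes back to El Karoui et al. (2013).

**Lemma 7** *Under (U), with $t_1=u_1-h_1$ and locally uniformly in $t$,*

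$$\ell(u_1,y_1,\hat\beta)+\tfrac12t_1^t\chi^{-1}t_1\le\ell(h_1+t,y_1,\hat\beta)+\tfrac12t^t\chi^{-1}t+o_P(1).\tag{11}$$

*Moreover, $h_1=u_1+\chi g_1+o_P(1)$ and $\eta_{\hat\theta_{-1}}(x_1)=\Psi(h_1,\hat\beta)+o_P(1)$.*

Proof. Lemma 6 implies $\hat W^t\hat W\succeq cI$ with probability tending to one. By (U) and lemma 3, $\Psi(\cdot,\beta)-\Psi(\cdot,\hat\beta)\to0$ locally uniformly, and uniformly over each $N_B$. This proves the last claim.

Apply lemma 6 to $\omega_{-1}$ with $\xi=x_1$, and let $\gamma$ and $\Phi$ refer to this sample. Its matrix $\chi$ differs from ours by $o_P(1)$. By equation 5, $t_1=O_P(1)$. Taking $p=\chi^{-1}t_1$ gives

$$\gamma(\hat\theta)\ge p^tt_1-\Phi(p)=\tfrac12t_1^t\chi^{-1}t_1-o_P(1).$$

For $p=\chi^{-1}t$, the vector $W_p^tx_1-h_1$ is a subgradient of $\Phi$ at $p$, and so equals $t+o_P(1)$. Hence $\gamma(\theta_p)=\frac12t^t\chi^{-1}t+o_P(1)$. Equation 11 now follows from $C_\omega(\hat\theta)\le C_\omega(\theta_p)$.

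The function of $t$ in equation 11 has Hessian $O_P(1)$. Its gradient at the approximate minimizer $t_1$ therefore tends to zero, which gives the formula for $h_1$. ∎

The next estimate is a volume form of the Kac–Rice bound. Its exponent, and the function $\Lambda$ below, are counterparts of formulas of Asgari et al. (2025) and Montanari and Saeed (2026).

Write $x=(s,\tilde x)$. Split $W$ into its first $k_0$ rows $U$ and its remaining $d'=d-k_0$ rows $V$, and let $V_0$ be the corresponding block of $W_0$. For fixed $(U,\beta)$ and $V$ of full rank, put $g_i^V=\nabla\ell(W^tx_i,y_i,\beta)$ and

$$Q_V=V^tV,\qquad\Sigma_V=\frac1d\sum_ig_i^V(g_i^V)^t+\lambda^2\tau^2I,\qquad T_V=\sum_i\tilde x_i(g_i^V)^t+\lambda d(V-V_0).$$

Let $\mu_V$ be the empirical law of $(s_i,y_i,Q_V^{-1/2}V^t\tilde x_i)$. Let $\mathrm{KL}(\mu)$ be the divergence of $\mu$ from the product of the law of $(s,y)$ and $\mathcal N(0,I_k)$. Let $\mathrm{vol}(\delta)$ be the volume of a ball of radius $\delta$ in $\mathbb R^{kd'}$.

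**Lemma 8** *Fix $U$, $\beta$, a matrix $\bar Q\succ0$, numbers $m,\sigma,\delta>0$, and a weakly closed set $\mathcal M$ of laws with $\inf_{\mathcal M}\mathrm{KL}<\infty$. With probability tending to one, the set of $V$ satisfying*

$$Q_V\preceq\bar Q,\quad\mu_V\in\mathcal M,\quad\|Q_V^{-1/2}V^tV_0\|^2\ge m,\quad\det\Sigma_V\ge\sigma,\quad\|T_V\|\le\delta d\tag{12}$$

*has volume at most*

$$\mathrm{vol}(\delta)\exp\Big\{d\Big[\tfrac12\log\frac{e^k\det\bar Q}{\sigma}-\alpha\inf_{\mathcal M}\mathrm{KL}-\frac m{2\tau^2}\Big]+o(d)\Big\}.$$

Proof. The first condition puts the columns of $V\bar Q^{-1/2}$ in the unit ball. It defines a set of volume at most $(\det\bar Q)^{d/2}(2\pi e/d)^{kd/2}e^{o(d)}$.

Fix $V$. The second and third conditions are independent. By Sanov's theorem and the Gaussian tail bound, their joint probability is at most $\exp\{-n\inf_{\mathcal M}\mathrm{KL}-dm/(2\tau^2)+o(d)\}$.

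Condition on all $(s_i,y_i,V^t\tilde x_i)$ and on $V^tV_0$. The component of $T_V$ orthogonal to the columns of $V$ then has $d'-k$ independent $\mathcal N(0,d\Sigma_V)$ rows. Bounding their density shows that the last two conditions have probability at most $\mathrm{vol}(\delta)d^{kd}(2\pi d)^{-kd/2}\sigma^{-d/2}e^{o(d)}$. Multiply the three bounds and apply Markov's inequality. ∎

Suppose that (U) holds along a sequence. Apply lemma 5 to a countable convergence-determining family of bounded Lipschitz functions of $(s,y,W_0^tx,W^tx)$. Apply lemmas 1, 6, 7 and 8 with parameters in countable dense sets, and with $\mathcal M$ among the closures of a countable base. By exchangeability, statements about point 1 hold for all but a vanishing fraction of the points.

Every subsequence has a further subsequence along which all these statements, and the properties of $\mathcal E$ and $W_0$, hold almost surely. Fix such an outcome. Any subsequence can then be refined so that the following converge: $\hat\beta$, $\hat U$, $\hat V^t\hat V$, $\chi$, the analytic functions $\varepsilon\mapsto S_\varepsilon$, and the empirical law of

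$$(s_i,\ y_i,\ W_0^tx_i,\ h_i-\hat U^ts_i,\ u_i-\hat U^ts_i).$$

Denote the limits by $\beta$, $U$, $Q$, $\chi$, $S(\varepsilon)$ and the law of $(s,y,w,z,v)$, and call them a *limit point*.

At a limit point, $\chi$ is symmetric and $\chi,Q\succ0$. The pair $(z,w)$ is centered Gaussian and independent of $(s,y)$, with $Ezz^t=Q$ and $Ezw^t=\lambda\tau^2\chi$. Put $A=\chi^{-1}$ and $\ell(v)=\ell(U^ts+v,y,\beta)$, with gradient $g$ and Hessian $D$. By equation 11, $v$ almost surely minimizes

$$\ell(v)+\tfrac12(v-z)^tA(v-z).\tag{13}$$

**Lemma 9** *At every limit point, $S(\varepsilon)\to\chi$ as $\varepsilon\downarrow0$. For almost every $(s,y)$, the minimizer of expression 13 is unique and satisfies $A+D\succ0$ for almost every $z$, and the map $z\mapsto v$ belongs to the Sobolev space $W^{1,1}_{\rm loc}$.*

Proof. *Step 1: the limiting equations.* For fixed $(s,y)$, the function

$$F(z)=\max_v\{z^tAv-\tfrac12v^tAv-\ell(v)\}$$

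is convex, and $Av\in\partial F(z)$. By Alexandrov's theorem (Villani, 2009, theorem 14.25), $\partial F$ is single-valued and differentiable almost everywhere. Its derivative is the density of the absolutely continuous part of the distributional Hessian.

The optimality conditions are $z=v+\chi g$ and $A+D\succeq0$. Differentiating the first shows that $A+D\succ0$ and $\nabla^2F=A(A+D)^{-1}A$ almost everywhere. Since $g=Az-\nabla F$, Gaussian integration by parts gives

$$\Omega:=Q^{-1}E[zg^t]=A-E[A(A+D)^{-1}A]-J.\tag{14}$$

Here $J\succeq0$ is the singular part of the Hessian, integrated against the density of $z$ and averaged over $(s,y)$. In particular, $(A+D)^{-1}$ is integrable.

Multiply the stationarity equation for $\hat W$ on the left by $W_0^t/d$, and its lower block by $\hat V^t/d$. The fourth-moment bound on the $b_i$ permits passage to the limit:

$$\alpha E[wg^t]=\lambda\tau^2(I-\lambda\chi),\qquad\alpha E[vg^t]=\lambda^2\tau^2\chi-\lambda Q.\tag{15}$$

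Because $g$ is a function of $(z,s,y)$, Gaussian regression gives $E[wg^t]=\lambda\tau^2\chi\Omega$. Also $E[vg^t]=Q\Omega-\chi E[gg^t]$. With $\Sigma=\alpha E[gg^t]+\lambda^2\tau^2I$, equation 15 becomes

$$A=\lambda I+\alpha\Omega,\qquad Q=\chi\Sigma\chi.\tag{16}$$

For symmetric $M\succeq A$, define

$$\Xi(M)=\lambda I-M+\alpha E[M-M(M+D)^{-1}M],$$

$$\Lambda_\varepsilon(M)=\alpha E\log\det(I+M^{-1}D)+(\lambda+\varepsilon)\operatorname{tr}M^{-1}+\log\det M-k.$$

Equations 14 and 16 and direct differentiation give

$$\Xi(A)=\alpha J,\qquad\nabla\Lambda_\varepsilon(M)=-M^{-1}(\Xi(M)+\varepsilon I)M^{-1}.\tag{17}$$

*Step 2: the determinant.* Put $A_\varepsilon=S(\varepsilon)^{-1}$. Lemmas 6 and 1 give $A_\varepsilon\succeq A$ and $A_\varepsilon+D\succeq c\varepsilon I$. Taking block traces in $(H+\varepsilon dI)G=I$ gives

$$d^{-1}\sum_iD_iK_i+(\lambda+\varepsilon)S_\varepsilon=I.$$

By lemma 1, its limit is $\Xi(A_\varepsilon)=-\varepsilon I$.

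By equation 17, the derivative of $\Lambda_\varepsilon(A_\varepsilon)$ in $\varepsilon$ is therefore $\operatorname{tr}S(\varepsilon)$. The derivative of $d^{-1}\log\det(H/d+\varepsilon I)$ is $\operatorname{tr}S_\varepsilon$. By the bounds of lemma 1, both functions equal $k\log\varepsilon+o(1)$ as $\varepsilon\to\infty$, uniformly in $d$. Hence

$$d^{-1}\log\det(H/d+\varepsilon I)\to\Lambda_\varepsilon(A_\varepsilon).\tag{18}$$

As $\varepsilon\downarrow0$, $A_\varepsilon$ decreases to some $A_0\succeq A$. Dominated convergence gives $\Xi(A_0)=0$ and $\Lambda_\varepsilon(A_\varepsilon)\to\Lambda_0(A_0)$.

*Step 3: the volume comparison.* Let $\mu$ be the law of $(s,y,Q^{-1/2}v)$. The inverse of $z\mapsto v$ is a restriction of the $C^1$ map $v\mapsto v+\chi g$. By the change of variables formula,

$$\mathrm{KL}(\mu)=E\log\det(I+\chi D)+\tfrac12E[v^tQ^{-1}v-z^tQ^{-1}z].$$

Substituting $z=v+\chi g$ and equations 15 and 16 gives

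$$\alpha\mathrm{KL}(\mu)=\alpha E\log\det(I+\chi D)+\lambda\operatorname{tr}\chi-\tfrac k2-\tfrac12\lambda^2\tau^2\operatorname{tr}\Sigma^{-1}.\tag{19}$$

Also, $\|Q_{\hat V}^{-1/2}\hat V^tV_0\|^2\to\lambda^2\tau^4\operatorname{tr}\Sigma^{-1}$.

Fix $\varepsilon,\kappa>0$. Choose $\bar Q,\mathcal M,m,\sigma$ so that the limit point satisfies the first four conditions of equation 12 strictly, with $\mu$ interior to $\mathcal M$. Let $\tilde H\succeq0$ be the $V$ block of $H$. Take $\zeta$ uniform in the ball of radius $\delta'$, and put

$$V=\hat V+\Delta,\qquad\Delta=(\tilde H/d+\varepsilon I)^{-1}\zeta.$$

Then $\|\Delta\|\le\delta'/\varepsilon$, $\|\tilde H\Delta\|\le\delta'd$, and $E_\zeta|\Delta^t\tilde x_i|^4\le C(\delta'/\varepsilon)^4$. At $(\hat U,\hat\beta)$, Taylor's formula gives

$$\|T_V-\tilde H\Delta\|\le C\|X\|\Big(\sum_ib_i^2|\Delta^t\tilde x_i|^4\Big)^{1/2}\le Cd(\delta'/\varepsilon)^2$$

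for at least half of the ball.

Choose $\delta'$ small, and then replace $(\hat U,\hat\beta)$ by a sufficiently close point of the countable dense set. For large $d$, these $V$ satisfy equation 12 with $\delta=(1+\kappa)\delta'$. Their volume is at least $\frac12\mathrm{vol}(\delta')/\det(\tilde H/d+\varepsilon I)$, and

$$\det(\tilde H/d+\varepsilon I)\le\varepsilon^{-kk_0}\det(H/d+\varepsilon I).$$

Compare with lemma 8 and use equation 18. Let $\kappa\downarrow0$ and shrink the four conditions to the limit point. Lower semicontinuity of $\mathrm{KL}$ gives

$$\Lambda_\varepsilon(A_\varepsilon)\ge\alpha\mathrm{KL}(\mu)+\tfrac12\lambda^2\tau^2\operatorname{tr}\Sigma^{-1}-\tfrac12\log\frac{e^k\det Q}{\det\Sigma}=\Lambda_0(A).$$

The equality uses equations 16 and 19. Thus $\Lambda_0(A_0)\ge\Lambda_0(A)$.

*Step 4: $A_0=A$.* Put $P=A_0-A\succeq0$ and $M_t=A+tP$ for $0\le t\le1$. The identity

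$$M-M(M+D)^{-1}M=D-D(M+D)^{-1}D$$

shows that $\Xi$ is concave in the matrix order. Hence $\Xi(M_t)\succeq(1-t)\alpha J\succeq0$. By equation 17, $\Lambda_0(M_t)$ is nonincreasing, and by step 3 it is constant. Its derivative at $t=1/2$ is zero, so $\Xi(M_{1/2})M_{1/2}^{-1}P=0$.

For any vector $e$, put $b=M_{1/2}^{-1}Pe$. The function

$$b^t\Xi(M_t)b=\text{const}-t\,b^tPb-\alpha E[b^tD(M_t+D)^{-1}Db]$$

is concave, nonnegative and zero at $1/2$, so it is identically zero. The quantity inside the expectation is convex in $t$, and must therefore be affine almost surely.

With $b_t=(M_t+D)^{-1}Db$, the first two derivatives of that quantity are $-b_t^tPb_t$ and $2b_t^tP(M_t+D)^{-1}Pb_t$. The second is zero, so $Pb_t=0$ and the first is zero too. It follows that $b^tPb=0$. Then $PM_{1/2}^{-1}Pe=0$, and so $Pe=0$.

Thus $A_0=A$, which is the first claim. Moreover, $\alpha J=\Xi(A_0)=0$. For almost every $(s,y)$, the Hessian of $F$ consequently has no singular part, and $v=\chi\nabla F\in W^{1,1}_{\rm loc}$. ∎

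**Proof of Theorem 1.** Lemma 1 shows that (c) implies (b), and lemma 5 shows that (b) implies (a).

Assume (a). Lemma 4 gives (U). We first show that $\chi-S_\varepsilon$ vanishes. By lemma 6, it suffices to bound its trace $\mathcal D_\varepsilon$ from above. Note that $\mathcal D_\varepsilon$ increases with $\varepsilon$. If the claim were false, there would be $\delta>0$ and a subsequence whose $j$th term satisfies $P(\mathcal D_{1/j}>\delta)\ge\delta$.

Pass to the almost sure subsequence used to define limit points. With positive probability, these events occur infinitely often along it. We then obtain a limit point with $\operatorname{tr}(\chi-S(\varepsilon))\ge\delta$ for all $\varepsilon$, contrary to lemma 9.

Lemmas 1 and 7 now show that

$$\tilde W_{-1}^tx_1-h_1=(S_\varepsilon-\chi)g_1+o_P(1)$$

vanishes. By the last claim of lemma 7, so does the first term in (c). The second term vanishes by (U), equation 5 and lemma 1. ∎

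**Proof of Theorem 2.** Necessity was just proved. Conversely, suppose that $\mathcal D_\varepsilon$ vanishes. Let $p_1,\dots,p_k$ be the coordinate vectors, and put

$$Y=\sum_j\Phi(p_j)-\tfrac12\operatorname{tr}S_\varepsilon.$$

Lemma 2(iii) and $Y\ge-k/(2\varepsilon)$ give $EY_-\to0$. Lemma 2(ii) gives $EY\le\frac12E(\mathcal D_\varepsilon)_++o(1)$. Since $(\mathcal D_\varepsilon)_+\le|\operatorname{tr}\chi|$ is uniformly integrable, $Y$ vanishes. Therefore

$$\sum_j\Phi(p_j)=\tfrac12\operatorname{tr}\chi+o_P(1),$$

which is at most a constant $C$ with probability tending to one.

Suppose that $N_B$ contains a point with $\|W-\hat W\|>\delta$. For some $j$, $\Phi(p_j)+B$ then dominates a conditionally centered Gaussian variable of variance at least $\delta^2/k$. So $\Phi(p_j)>C$ with conditional probability bounded away from zero. Such points must therefore exist with probability tending to zero. When $\mathcal B$ is one point, this gives (U), and hence (b) by equation 5. ∎

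**Proof of Theorem 3.** Suppose that (U) holds along some subsequence, and take a limit point. After relabeling, $f_\beta$ is nonconstant on an edge in the first coordinate direction, with the other coordinates equal to signs $\sigma_2,\dots,\sigma_k$.

As $\sigma_ju_j\to\infty$ for all $j\ge2$, $\Psi$ tends to a bounded nonconstant function of $u_1$, together with two derivatives in $u_1$. This limit is not concave. Hence there are an open interval $I$ and a number $R$ such that $\partial_1^2\Psi\ge c$ on

$$O=\{u:\ u_1\in I,\ \sigma_ju_j>R\text{ for }j\ge2\}.$$

For all sufficiently large $y$,

$$\partial_1^2\ell=(\partial_1\Psi)^2-(y-\Psi)\partial_1^2\Psi<-A_{11}\quad\text{on }O.$$

Such responses have positive probability. Fix one pair $(s,y)$ of this kind for which lemma 9 applies. Since $A+D\succ0$, the point $u=U^ts+v(z)$ avoids $O$ for almost every $z$.

On the other hand, $|v(z)-z|=|\chi g|$ is bounded in $z$. By lemma 9, $v$ has a continuous version on almost every line parallel to the first axis. Choose such a line with $\sigma_jz_j$ large for $j\ge2$. Along it, $\sigma_ju_j>R$ for $j\ge2$, while $u_1$ runs continuously from $-\infty$ to $\infty$. So $u\in O$ on a subset of the line of positive length. Fubini's theorem gives a contradiction.

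Thus (U) fails along every subsequence. By a diagonal argument, there are $B$ and $\delta>0$ with $\liminf P(\operatorname{diam}N_B>\delta)>2\delta$. Lemma 4 now gives equation 4. ∎

## 5 SUMMARY

For the networks described by (A1)–(A3), exact cross-validation is consistent precisely when the one-step jackknife estimator reproduces it. No convexity or conditioning of the Hessian is needed. Consistency implies a trace identity observable from one fit, and is equivalent to it when only the first layer is trained. For nondegenerate tanh networks with Gaussian noise, consistency fails at every sampling ratio and every positive weight decay.

The proofs use Gaussian inputs, fixed width, global optimization and $\tau>0$. Theorem 3 exhibits a bounded distance measure for which cross-validation fails, and it does not decide whether the mean squared error also fails. It gives no numerical lower bound on the error, which may be very small.
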